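# Linkage Clustering Is Inconsistent for Every Smooth Density on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic requirement on a clustering algorithm is that its partitions settle down as the sample grows. Under mild conditions, $k$-means and normalized spectral clustering meet it. We prove that complete linkage, average linkage and Ward's method fail it for *every* positive, locally Lipschitz density on the line, including all Gaussian mixtures. For no fixed number of clusters do their partitions converge to a nontrivial limit, not even along a subsequence. No point of the data space, however deep in a valley of the density, can be the limit of a cluster boundary. The main obstacle is that the slope of a density can alter merges on all scales between $1/n$ and $1$. We show that these alterations nearly cancel in distribution, so that locally the cluster tree cannot tell a valley from a plateau.

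## 1 Introduction

Von Luxburg, Bousquet and Belkin (2004) proposed to judge a clustering algorithm by a deliberately weak standard. No notion of a true cluster is imposed. The partitions computed from a growing sample are only asked to converge to some partition of the data space. They proved this for normalized spectral clustering, and under further conditions for the unnormalized version (see also von Luxburg et al., 2008). As earlier work on the question they named the results of Pollard (1981) on $k$-means and of Hartigan (1985) on linkage algorithms.

For linkage algorithms, however, the classical theory answers a different question. Hartigan (1977, 1981, 1985) asked whether they find the regions of high density. On the line single linkage does, whereas complete and average linkage do not. The suspicion that large complete linkage clusters remain random also goes back to his work. But an algorithm can miss the regions of high density and still converge, as $k$-means shows. Guarantees for well separated data, such as those of Großwendt et al. (2019) for Ward's method, do not decide the matter either. Khaniha and Baccelli (2025) and Dey et al. (2025) study other merging rules on stationary point processes, where there is no varying density to guide the clusters.

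In this paper we settle the question on the line. A symmetric or flat counterexample would be of limited value, since one could object that such data contain nothing to find. We prove that complete linkage, average linkage and Ward's method fail for all positive, locally Lipschitz densities, however pronounced their cluster structure is.

The proof has two parts. We first show that for homogeneous data, clusters with $t$ points are determined by $O(t)$ neighboring points. Translation invariance then spreads out their boundaries. The second and main part removes homogeneity. In a window holding a fraction $\varepsilon$ of the sample, the slope of the density may reverse about $\varepsilon$ merge decisions on each dyadic scale. There are about $\log n$ scales, and any one reversal may change the final tree, so a direct coupling is useless. We show instead that a slight shift of one small cluster boundary imitates a reversal. Such shifts are so common that the reversals are hidden among them.

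Several tools are borrowed. That reciprocal nearest neighbors can be merged in any order is classical (Bruynooghe, 1977; Murtagh, 1983). Controlling greedy procedures by monotone chains follows Häggström and Meester (1996) and Daley and Last (2005). Our estimate for near-ties is in the spirit of Wegner (1981). The interpolation uses the formula of Russo (1981) together with local modifications, as in Aizenman and Grimmett (1991).

## 2 Linkage algorithms on finite samples

Let $X_1,\dots,X_n$ be drawn iid from a distribution $P$ on $\mathbb R$ with density $p$. A linkage algorithm starts from singletons and repeatedly merges the two clusters $A,B$ which minimize

$$\max_{a\in A,\,b\in B}|a-b|,\qquad \frac1{|A||B|}\sum_{a\in A,\,b\in B}|a-b|,\qquad\text{or}\qquad \frac{|A||B|}{|A|+|B|}(\bar A-\bar B)^2,$$

where $\bar A$ is the mean of $A$. These are complete linkage, average linkage and Ward's method.

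If $A<B<C$, then the value for $(A,C)$ exceeds the smaller of the values for $(A,B)$ and $(B,C)$. For Ward's method this follows from $\sqrt{1/a+1/b}+\sqrt{1/b+1/c}>\sqrt{1/a+1/c}$. Hence only adjacent clusters merge.

When $k$ clusters remain, we call the midpoints of the gaps between them *boundaries*. They define a partition $\mathcal C_{n,k}$ of $\mathbb R$ into $k$ intervals. The distance between two partitions is the $P$-measure of the set on which their labels differ, minimized over relabelings. A partition is *trivial* if one class has full measure.

## 3 Limit results

All statements hold for each of the three algorithms and each fixed $k\ge2$. The first one needs only a local assumption.

**Theorem 1 (No point attracts a boundary)** *Let $p$ be positive and Lipschitz near $x$. There is a constant $C=C(p,x,k)$ such that for all $\delta>0$,*

$$\limsup_{n\to\infty}\ \Pr\big(\mathcal C_{n,k}\text{ has a boundary in }[x-\delta,x+\delta]\big)\le C\delta^{1/16}.$$

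**Theorem 2 (Inconsistency)** *Let $p$ be positive and locally Lipschitz on an open interval $\mathcal X$, possibly unbounded, with $P(\mathcal X)=1$. Then no subsequence of $(\mathcal C_{n,k})_n$ converges in probability to a fixed nontrivial partition. With probability one, the sequence does not converge to any nontrivial partition.*

*If $\mathcal X$ is bounded and $p$ is Lipschitz and bounded away from $0$ on $\mathcal X$, then both statements hold without the word "nontrivial".*

On the densities in the second part, normalized spectral clustering with a Gaussian similarity converges whenever the relevant eigenvalues are simple. Likewise $k$-means converges whenever its optimum is unique. Ward's method, which greedily optimizes the same objective, never does.

The reason is that on small scales the tree only sees the value of the density, and not its shape. Let $\varphi:\mathbb R^2\to[0,1]$ be Lipschitz, compactly supported and zero on the diagonal. Put

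$$G_{n,\delta}:=\max_A\ \varphi\Big(\frac{\min A-x}{\delta},\frac{\max A-x}{\delta}\Big),$$

where $A$ runs over all clusters formed by the algorithm.

**Theorem 3 (Local structure of the tree)** *If two densities $p$ and $\tilde p$ are Lipschitz near $x$ and $p(x)=\tilde p(x)>0$, then*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \big|\mathbb E_p\,G_{n,\delta}-\mathbb E_{\tilde p}\,G_{n,\delta}\big|=0.$$

Note the order of the limits. The clusters in question contain a positive fraction of the sample, and the two samples themselves can in general be told apart with certainty in the same window.

## 4 Mathematical details

Step 1 describes the algorithms by local moves, and Step 2 treats homogeneous data. Steps 3 to 6 compare slowly varying with homogeneous data. Step 7 proves the theorems. The letters $c,C$ denote positive constants which may change from line to line. We do not indicate the rounding of lengths to integers.

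**Step 1: Cuts, moves and ties.**

Let $(g_z)_{z\in\mathbb Z}$ be independent standard exponential variables. We regard $g_z$ as the gap between points number $z$ and $z+1$, and call $z$ a *cut*. Starting with all cuts, we delete them one at a time. The remaining cuts form a *state*. Two consecutive ones $i<j$ enclose a *cell* $(i,j]$ of *size* $j-i$.

Let $z$ have neighbors $i<z<j$, and let $a=z-i$ and $b=j-z$. Put

$$D=\sum_{i<l<j}g_l\quad\text{(complete)},\qquad D=2\sum_{i<l<j}\min\Big(\frac{l-i}a,\frac{j-l}b\Big)g_l\quad\text{(average, Ward)}.$$

The *cost* of $z$ is $\Delta(i,z,j)=D$ for complete and average linkage, and $\Delta(i,z,j)=(\frac{ab}{a+b})^{1/3}D^{2/3}$ for Ward's method. These are increasing functions of the values in Section 2. Neighboring costs are almost surely distinct. Deleting a cut raises the costs of its two neighbors and changes no others.

A cell *prefers* the cheaper of its two end cuts. A *move* deletes a cut which is preferred by both adjacent cells. It is a move *within* an interval $I$ if these two cells and their neighboring cells lie in $I$. Two available moves involve disjoint cells, and each stays available after the other. By induction:

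> (★) Any two sequences of moves can be continued, each by moves of the other, until they have made the same merges.

In particular, any two cells formed by moves are nested or disjoint. If we give the two ends of a finite sample infinite cost, then every step of the algorithm is a move. So a cell formed within $I$ is a cluster of every sample which contains the gaps of $I$, up to scale, as consecutive gaps.

Put $\chi(m)=\sqrt m\log^2m$. An interval of length $m$ is *regular* if $m\ge m_0$ and $|\sum_{l\in J}(g_l-1)|\le\chi(m)$ for all its subintervals $J$. Here $m_0$ is a large constant. By Bernstein's inequality, regularity fails with probability at most $C_\nu m^{-\nu}$ for every $\nu$. An interval is *$r$-regular* if all its subintervals of length at least $r$ are regular.

A quadruple $\tau=(z_0<z_1<z_2<z_3)$ has a middle cell, two outer cells, and *span* $m=z_3-z_0$. Its *left* and *right cost* are $\Delta(z_0,z_1,z_2)$ and $\Delta(z_1,z_2,z_3)$. Its *defect* is the absolute difference of the two outer sizes. We call $\tau$

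- *balanced* if both outer sizes are within a factor $4$ of the middle size,
- *regular* if $[z_0,z_3]$ is $m/10$-regular,
- a *$\theta$-tie* if the ratio of its two costs lies in $[e^{-\theta},e^\theta]$, where $\theta\le1$.

A state is *almost greedy* if it is reached by deleting cuts whose cost is at most $e^{\theta_0}$ times that of either neighbor. Here $\theta_0$ is a small constant.

**Proposition 4 (Sizes of cells)**

1. *Let a quadruple lie in a regular interval of length $m$. If its right cost is at most $e^\theta$ times its left cost, then its right cell exceeds its left cell in size by at most $C(\theta m+\chi(m))$. The mirrored statement holds too.*
2. *In an almost greedy state, two adjacent cells with regular union differ in size by a factor of at most $4$. Regular quadruples of consecutive cuts are balanced.*
3. *Let $z$ be a cut of such a state whose cells lie in an interval $I$ with $|I|\ge r$. Suppose that all subintervals of $I$ which contain $z$ and have length at least $r$ are regular, and let $v\ge Cr$. If $z$ costs more than $v$, both cells have size at least $cv$. Otherwise both have size at most $Cv$.*

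*Proof.* The tent function in $D$ is a mixture of indicators of intervals, and its values sum to $(a+b)/2$. So $|D-(a+b)|\le2\chi(m)$ for all three algorithms. As $ab/(a+b)$ is increasing in both variables, Part 1 follows.

For Part 2 let the cells be $(i,z]$ and $(z,j]$, of sizes $a\le b$. Choose $\theta_0$ and $m_0$ so that the error in Part 1 is at most $b/20$. Let $z+1=y_1<\dots<y_s=j$ be the successive right neighbors of $z$. Comparing $y_l$ with $z$ at the moment when $y_l$ is deleted gives $y_{l+1}-y_l\le a+b/20$. This settles the case $s\le2$. Otherwise, comparing $y_{s-2}$ with $y_{s-1}$ at the moment when $y_{s-2}$ is deleted gives $y_{s-2}-z\le y_s-y_{s-1}+b/20$. Hence $b\le3a+b/5$, and $b\le4a$.

In a regular quadruple, one pair of adjacent cells has total size at least $m/2$. So the middle size is at least $m/10$, and the other pair has a regular union as well.

For Part 3, if $a+b\ge r$ then $a$, $b$ and the cost are comparable by Part 2. Otherwise all three are $O(r)$. □

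**Proposition 5 (Probability of ties)** *Let $\tau$ be a fixed quadruple of span $m$.*

1. *Let $\tau$ be balanced and let $F$ be a set of at least $cm$ gaps in the first half of its right cell. Given all other gaps, $\tau$ is a regular $\theta$-tie with probability at most $C\theta\sqrt m$.*
2. *We have $\Pr(\tau\text{ is a }\theta\text{-tie})\le C\theta m$. For every interval $J$ and every $\nu$,*
$$\Pr(\tau\text{ is a }\theta\text{-tie},\ J\text{ is not regular})\le C_\nu\theta m|J|^{-\nu}.$$

*Proof.* The gaps in $F$ do not enter the left cost. They enter the right $D$ with coefficients in $[1,2]$. So this $D$ has a log-concave conditional density with variance at least $cm$, which is therefore bounded by $C/\sqrt m$. A regular tie confines $D$ to an interval of length $C\theta m$. This proves Part 1.

For Part 2 condition on all gaps except $g=g_{z_2}$. The left cost is then fixed, and the right $D$ is proportional to $A+g$, where $A\ge0$ and $\mathbb EA^2\le Cm^2$. A tie confines $\log(A+g)$ to an interval of length $3\theta$. The density of $\log(A+g)$ is $(A+g)e^{-g}\le A+1$, which gives the first bound.

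If $|J|\ge m_0$ and $J$ is not regular, then either $g>\chi(|J|)/3$, or a subinterval of $J$ avoiding $z_2$ deviates by more than $\chi(|J|)/3$. In the first case use the factor $e^{-g}$. The second event does not involve $g$, and we apply the Cauchy–Schwarz inequality. □

**Step 2: Homogeneous data.**

Let $S_t(I)$ be the state obtained by making moves within $I$ of cost at most $t$ for as long as possible. It is well defined by (★), and it decreases in $t$ and in $I$. Put $Z_t=\bigcap_IS_t(I)$. This random set is stationary.

A *barrier* is a cut of $S_t(I)$ whose cells lie in $I$ and whose cost exceeds $t$. It remains a barrier when $I$ grows. If there is one, $I$ is *$t$-sealed*. It is then also $u$-sealed for $u<t$, because either $S_u(I)=S_t(I)$ or a move of cost above $u$ is available in $S_u(I)$. All cuts between two barriers are barriers, since otherwise the cheapest could be deleted. Hence $S_t(I)=Z_t$ between two barriers.

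Let $R(t)$ be the least length at which an interval is $t$-sealed with probability at least $1/2$. It is finite, since a very large gap is a barrier. By independence,

$$\Pr(I\text{ is not }t\text{-sealed})\le2^{-\lfloor|I|/R(t)\rfloor}.\tag{1}$$

With probability $1-O(1/t)$, all intervals of length at least $\sqrt t$ which meet $[1,t]$ are regular. Then $Z_t$ has $O(1)$ cuts in $[1,t]$ by Proposition 4. So by stationarity,

$$\Pr(z\in Z_t)\le C/t.\tag{2}$$

Call $z$ *$r$-marked* if $z\in S_\infty([z-r,z+r])$, and let $\rho(r)$ be the probability of this event. If $z$ is not $r$-marked, its deletion merges two cells of size less than $r$. So by (★), a cut adjacent to a cell of size at least $r$, in any state reached by moves, is $r$-marked. From (1) and (2), for every $u\ge1$,

$$\rho(r)\le C/u+2\cdot2^{-\lfloor r/R(u)\rfloor}.\tag{3}$$

**Proposition 6 (Finite range)** *We have $R(t)\le Ct$ for $t\ge1$. Each moment of the number of $r$-marked cuts in an interval of length $r$ is bounded uniformly in $r$. In particular $\rho(r)\le C/r$.*

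*Proof.* Suppose that $I$ is not $t$-sealed. Then the costs of the cuts of $S_t(I)$ in the interior of $I$ are at most $t$ and have no interior local minimum. Hence *they increase throughout the left half of $I$ or decrease throughout the right half*. In the first case, all cuts of that half to the right of a $u$-sealed subinterval cost more than $u$, for $u\le t$. Indeed, when a cut of cost above $u$ is deleted, its neighbors cost more than $u$. The second case is symmetric.

*(a) For $1\le u\le t$ we have $R(t)\le C(t/u)^3(R(u)+t)$.* We may assume that $t$ is large. Let $I$ consist of $2q$ blocks, each with a center of length $Ct$ and two flanks of length $CR(u)$. Call a block *fine* if its flanks are $u$-sealed and its center contains at most $C't/u$ cuts of $S_u(\text{block})$. By (1) and (2), blocks are fine independently with probability at least $0.9$.

For a fine block, list the costs of all triples of these cuts. Pad the list by repetitions to a fixed length $N=O((t/u)^3)$, and order it at random. The lists of the fine blocks are iid.

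If $I$ is $\sqrt t$-regular and not $t$-sealed, then each center contains three consecutive cuts of $S_t(I)$. So in one half of $I$ we can pick one entry from each list in a strictly monotone way. For the first $q/2$ lists of that half, this has probability at most $N^{q/2}/(q/2)!$. We take $q=CN$, so that this bound and the chance of having fewer than $q/2$ lists are both small. Then $I$ is $t$-sealed with probability at least $1/2$, provided that $|I|$ is polynomial in $t$, which makes regularity likely. For $u=1$ this is the case and gives $R(t)\le Ct^4$. It is therefore the case for all $u\le t$.

*(b) We have $R(t)\le t^{1+o(1)}$.* Suppose that $R(t)\le t^\alpha$ for large $t$, where $1<\alpha\le5$, and let $0<\zeta<1$. By (3), $\rho(r)\le r^{-1/\alpha+\zeta/10}$ for large $r$. Let $|I|=t^{2-1/\alpha+\zeta}$ and $u=t^{1/10}$. With probability $1-o(1)$, $I$ is $\sqrt u$-regular and its two end pieces of length $t$ are $u$-sealed.

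If in addition $I$ is not $t$-sealed, then for some dyadic $v\in[u/2,t]$ there are $t^{1-1/\alpha+\zeta/2}$ consecutive cuts with monotone costs in $(v,2v]$. For any fixed $q$, we find among them $q$ successive quadruples which are regular balanced $\theta$-ties, with $\theta=Cq\,t^{-(1-1/\alpha+\zeta/2)}$. Their cells have sizes comparable to $v$, and their cuts are $cv$-marked.

By Proposition 4 there are at most $C|I|v^2(C\theta v+C\chi(v))^q$ possible positions of these cuts. For small $c$ the marks are independent, and they leave a set $F$ as in Proposition 5 unused in each cell. We integrate out these sets from right to left, gaining a factor $\min(1,C\theta\sqrt v)$ each time. The total probability is at most

$$C|I|v^2\big(C\theta v\,\rho(cv)\log^2t\big)^q\le C_q\,t^{5-q\zeta/3}.$$

For large $q$, the sum over $v$ tends to $0$. So the exponent $\alpha$ improves to $2-1/\alpha+\zeta$. The iterates of $\alpha\mapsto2-1/\alpha$ tend to $1$, which proves (b). It also gives $\rho(r)\le r^{-1+o(1)}$.

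*(c) We have $R(t)\le Ct$.* Otherwise there are integers $t$ for which $\Lambda=R(t)/t$ is arbitrarily large and $R(v)\le\Lambda v$ for all integers $1\le v\le t$. Fix a large constant $M$, and put $u=t/M$ and $u'=t/M^4$. By (a), $R(u)\ge c\Lambda t/M^3\ge100R(u')$.

An interval $J$ of length $R(u)-1$ fails to be $u$-sealed with probability above $1/2$. Its first and last tenths are $u'$-sealed with probability at least $0.99$. When both events occur, $J$ contains a stretch of length $0.4|J|$ on which the costs of $S_u(J)$ are monotone and lie in $(u',u]$. By reflection symmetry, each direction occurs with probability at least $0.24$.

Let $I$ consist of $20$ such intervals. With probability at least $0.8$ its left half contains a decreasing stretch and its right half an increasing one. With probability $1-o(1)$ it is $\sqrt t$-regular, and it contains no quadruple of $cu'$-marked cuts with cell sizes in $[3cu',Ct]$ and defect at most $t^{2/3}$. Indeed, by (b) the expected number of such quadruples is at most $t^{1+2+2/3-4+o(1)}$. We claim that on these events $I$ is $t$-sealed.

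If not, we may assume that the costs of $S_t(I)$ increase throughout the left half. Inside the decreasing stretch, its cuts $y_0<y_1<\dots$ are a subset of those of $S_u(J)$. Let $s_1,s_2,\dots$ be the cell sizes of $S_u(J)$ there. As the defects are large, Proposition 4 turns comparisons of costs into comparisons of sizes. Thus $s_{i+2}<s_i$ for all $i$, while $y_{i+2}-y_i$ is strictly increasing.

Each $y_{i+2}-y_i$ is a sum of at most $CM^4$ consecutive $s_l$. Of two such sums with the same number of terms and the same parity of the first index, the later one is smaller. So there are at most $CM^4$ cuts $y_i$, and the stretch has length at most $CM^4t$. This is false for large $\Lambda$, and the claim follows. But then $R(t)\le20R(u)\le20\Lambda t/M<R(t)$, a contradiction.

*(d) Moments.* The $r$-marked cuts in $[0,r/2]$ belong to $S_\infty(I)$ for $I=[-r/2,r]$. Let $1\le s\le\sqrt r$. If the outer thirds of $I$ are $r/s$-sealed and $I$ is $r^{1/3}$-regular, there are at most $Cs$ of them. These conditions fail with probability at most $Ce^{-cs}+C_\nu r^{-\nu}$, and the number never exceeds $r+1$. □

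**Step 3: Slowly varying gaps.**

From now on $I=[-w,w]$ and $\gamma=\varepsilon/w$, where $\varepsilon$ is below a small constant. Let $h_z>0$ satisfy $h_0=1$ and $|\log(h_{z+1}/h_z)|\le\gamma$. Costs computed from the gaps $h_zg_z$ are called *weighted*.

Let $\varphi(i,j)\in[0,1]$ be Lipschitz with constant $L/w$ and zero on the diagonal. Let $G$ be the maximum of $\varphi(i,j)$ over the cells $(i,j]$ which can be formed within $I$, and $0$ if there are none.

**Proposition 7 (Comparison)** *The expectations of $G$ under weighted and under unweighted costs differ by at most $C(1+L)\sqrt\varepsilon$. The constant does not depend on $w$ or $h$.*

The proof occupies Steps 3 to 6. Give each potential cell in $I$ a *switch*. A cell forms its preference with the weighted costs if it is switched on, and with the unweighted costs otherwise. Cells not contained in $I$ are off. Under either rule, a cell which prefers one end keeps doing so when the neighbor at its other end grows. So (★) holds for every setting of the switches.

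Marks, regularity, ties and the states $S_t$ will always refer to the unweighted gaps. *Tie* now means a $\gamma m$-tie of span $m\le2w$. The two rules can disagree only at a tie. All states reached within $I$ are therefore almost greedy.

We turn the switches on in stages, indexed by the powers of two $t\le2w$ in decreasing order. In stage $t$, cells of size at least $2t$ are on and cells of size below $t$ are off. The remaining cells $K$ are on independently with probability $q$, which runs from $0$ to $1$. Then

$$\frac{d}{dq}\mathbb EG=\sum_K\mathbb E\big[G(K\text{ on})-G(K\text{ off})\big].\tag{4}$$

Put

$$\lambda=\lambda(t)=\max\Big(1,\ \log\min\big(t,\tfrac1{\gamma t}\big)\Big),\qquad\eta=C_0\big(\gamma t^2+\chi(t)\big),\qquad\kappa=\min(1,\gamma t^{3/2}),$$

with a large constant $C_0$. Each value of $\lfloor\lambda\rfloor$ occurs in boundedly many stages, so we want a bound on (4) which is summable in $\lambda$.

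A regular balanced tie with middle size in $[t,2t)$ has defect at most $\eta$. With one of its cuts fixed, there are at most $Ct^2\eta$ candidates. Each has conditional probability at most $C\kappa$ in the sense of Proposition 5. Moreover,

$$\eta\kappa\le C\gamma t^2\lambda^2.\tag{5}$$

This is clear if $\chi(t)\le\gamma t^2$. Otherwise $1/(\gamma t)>\sqrt t/\log^2t$, so $\log t\le C\lambda$, and $\chi(t)\kappa\le\gamma t^2\log^2t$.

By Part 2 of Proposition 5, the expected number of non-regular ties with given $z_1$ and span at least $t$ is at most $C\gamma/t$. A term of (4) vanishes unless $K$ is the middle cell of a tie in some state. Such a tie is non-regular or balanced, so the same proposition bounds (4) in absolute value by $C\varepsilon t^5$. This handles bounded $t$. Since $\gamma t\le2\varepsilon$, we may assume in Steps 4 to 6 that $\lambda$ exceeds a large constant.

**Step 4: Marks in the presence of switches.**

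In a sequence of moves, a cell *flips* if it merges against its unweighted preference. It is then the middle cell of a tie, and in stage $t$ it has size at least $t$. We will use the following fact.

> (★★) If a sequence of moves leaves $z$ adjacent to a cell of size at least $r$, then $z$ is $r$-marked or some cell inside $[z-r,z+r]$ has flipped.

Indeed, without such a flip the sequence stays valid when all cells inside this interval are switched off. Then (★) applies as in Step 2. For $2r<t$, no such flip is possible.

**Proposition 8 (Local witnesses)** *For $1\le r\le w$ there are events $M(z,r)$, depending only on the gaps within distance $200r$ of $z$, with*

$$\Pr M(z,r)\le C\lambda^3r^{-1}(1+r/t)^{1/20}$$

*and with the following property. Suppose that in stage $t$, for some setting of the switches, moves within $I$ leave $z$ adjacent to a cell of size at least $r$. Then $M(z,r)$ holds, or there is a non-regular interval $J$ with $|J|\ge r$ and $\operatorname{dist}(J,z)\le20|J|$.*

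*Proof.* Call a tie with middle size $\ell$ *suspect* if it is not regular, or if it is balanced and its four cuts are $\ell/100$-marked. For given $z_1$, the expected number of regular suspect ties with $\ell\in[v,2v)$ is at most $C\gamma\lambda(v)^2$, by Proposition 6 and (5). The expected number of non-regular ones is at most $C\gamma$.

If the tie of a flip is not suspect, it is regular, hence balanced, and one of its cuts is unmarked. By (★★), a cell of size at most $\ell/50$ has flipped within distance $\ell/100$ of that cut. Iterating, we find a suspect tie with middle size in $[t,\ell]$, whose cut $z_1$ is within $6\ell$ of that of the original tie.

Let $M(z,r)$ be the event that $z$ is $r$-marked, or that for some $d\in\{r/2,r/4,\dots\}$ with $d\ge t/4$ both of the following hold:

- $z$ is $d$-marked;
- some suspect tie with middle size at least $t$ and span at most $100r$ has $|z_1-z|\le30d$.

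Suppose that $z$ is as in the statement and is not $r$-marked. Take the largest $d$ in the dyadic sequence for which it is $d$-marked. By (★★) a cell inside $[z-2d,z+2d]$ has flipped. Hence $d\ge t/4$, and there is a suspect tie within distance $30d$ with middle size in $[t,4d]$. If its span exceeds $100r$, then it is not regular and provides $J$. Otherwise $M(z,r)$ holds.

It remains to bound the probability. We have $\gamma\le1/r$ and $\lambda(v)\le\lambda+\log(v/t)$ for $v\ge t$. So a suspect tie as in the definition occurs within distance $31d$ of $z$ with probability at most $C(d/r)\lambda_r^3$, where $\lambda_r=\lambda+\log(1+r/t)$. Now average over $d$ consecutive values of $z$, using stationarity. By Hölder's inequality and the 40th moment in Proposition 6, the event for a given $d$ has probability at most $Cd^{-1}(d/r)^{39/40}\lambda_r^3$. Summing over $d\ge t/4$ gives the claim. □

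**Step 5: Shifting a cut.**

Put

$$H=\lambda^{1/3},\qquad u=t/H,\qquad\sigma=te^{-H},\qquad\pi=e^{-\lambda/10}.$$

Since $\gamma t\le e^{-\lambda}$ and $t\ge e^\lambda$, we have $\eta/u\le Ce^{-\lambda/3}$ and $\eta+t^{2/3}\le\sigma$. Also $\sigma/u$ is small.

Divide $\mathbb Z$ into *boxes* of length $t/1000$. For a box $Q$, let $B$ be its union with the two neighboring boxes. Let $W$ be the union of $B$ with one more box on either side, the *flanks*. We will resample the gaps in $B$.

Suppose that both flanks are $u$-sealed. Let $a_-$ and $a_+$ be their outermost barriers, and put $S=S_u(W)$. To the left of $a_-$, the state $S$ agrees with $S_u$ of the left flank. Indeed, the first further deletion there would already have been available in the flank, because $a_-$ costs more than $u$. The same holds on the right. So the gaps in $B$ affect $S$ only between $a_-$ and $a_+$.

If $W$ is also $\sqrt t$-regular, the cells of $S$ between $a_-$ and $a_+$ have size at least $c_0u$ for a constant $c_0$. The *type* of $g$ is then the sequence of the numbers $\lfloor z/\sigma\rfloor$ for $z\in S\cap(a_-,a_+)$. There are at most $e^{CH^2}$ types. Let $g'$ agree with $g$ outside $B$, make $W$ $\sqrt t$-regular, and have the same type. Then there is an increasing bijection $\psi$ from $S(g)$ to $S(g')$ which moves cuts by at most $\sigma$ and fixes those outside $(a_-,a_+)$.

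For $z\in S\cap Q$, let $\mathcal D^\pm(g,z)$ be the set of such $g'$ with $\pm(\psi(z)-z)>2\eta$. We call $z\in Q$ *good* if

- the flanks are $u$-sealed, $W$ is $\sqrt t$-regular, and $z\in S$;
- both sets $\mathcal D^\pm(g,z)$ have probability at least $\pi$, given the gaps outside $B$.

This depends only on the gaps in $W$. A box contains at most $CH$ good cuts, and they are $c_0u$-marked.

**Proposition 9 (Most cuts can be shifted both ways)** *The expected number of cuts in a box which are $t/200$-marked but not good is at most $Ce^{-cH}$.*

*Proof.* Such cuts belong to $S$. Sealing or regularity fails with probability at most $Ce^{-cH}$, by (1) and Proposition 6. The contribution of this event is bounded by the Cauchy–Schwarz inequality.

Now fix the gaps outside $B$, a type, and an entry of the type whose bin meets $Q$. Let $\mu$ be the conditional law of the position of the corresponding cut, restricted to the event that $W$ is $\sqrt t$-regular and this type occurs. This cut is $c_0u$-marked, and near $Q$ such marks depend only on gaps in $B$. Hence $\mu(\{z\})\le C/u$ for all $z$.

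The set of all $z$ with $\mu((z+2\eta,\infty))<\pi$ is closed upwards, so its $\mu$-measure is at most $\pi+C\eta/u$. The other direction is the same. Summing over types and entries gives at most $e^{CH^2}(\pi+C\eta/u)\le e^{-H}$, because $H^2=\lambda^{2/3}$. □

**Step 6: Cancellation of the reversed decisions.**

Consider ties in $I$ whose middle cell $K$ has size in $[t,2t)$. Such a tie is *attained* if it consists of consecutive cuts of a state reached within $I$. This does not depend on the switch of $K$. It is *proper* if it is regular and balanced and its four cuts are good. It is *relevant* if it is attained or proper. Below, $B$ and $W$ belong to the box of $z_1$.

We call $z$ *smooth* if every interval $J$ with $|J|\ge\sqrt t$ and $\operatorname{dist}(J,z)\le|J|^3$ is regular.

The *mean costs* of a quadruple are those computed from the deterministic gaps $h_z$. For a balanced quadruple of span $m$ in $I$, the formulas of Step 1 give the following.

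- Moving one cut by one step changes the mean costs by at most $C$.
- Moving an outer cut outwards raises the mean cost on that side by at least $c$.
- If the quadruple is regular, its weighted costs are within $C\chi(m)$ of the mean costs. This is summation by parts, since $h$ has bounded variation on $I$.

A balanced quadruple is *close* if its mean costs differ by at most $C_1(\sigma+m^{2/3})$, where $C_1$ is a large constant. A relevant tie $\tau$ *fails* in the following three cases.

1. The cut $z_1$ is not smooth.
2. The cut $z_1$ is smooth, and some cut of $\tau$ is not good.
3. The cut $z_1$ is smooth, and there is a close quadruple $\tau'\ne\tau$ of one of two kinds. Either $\tau'$ is proper with middle cell $K$. Or it meets $W$, has span at least $c_0u$, and consists of consecutive cuts of a state reached within $I$, for one of the two values of the switch of $K$.

**Proposition 10 (Failures are rare)** *The expected number of proper ties is at most $\varepsilon\lambda^C$. The expected number of relevant ties which fail is at most $\varepsilon\lambda^Ce^{-cH}$.*

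*Proof.* The cuts of a proper tie are $cu$-marked. By Proposition 6 and (5), the first expectation is at most

$$Cw\cdot t^2\eta\cdot(C/u)^4\cdot\kappa\le\varepsilon\lambda^C.\tag{6}$$

*Case 1.* Non-regular ties contribute at most $C\varepsilon/t$. The others are balanced. By Part 2 of Proposition 5 they contribute at most $C_\nu wt^3\cdot\gamma t^2\sum_{s\ge\sqrt t}s^{3-\nu}\le C\varepsilon/t$.

*Case 2.* Here $\tau$ is attained, regular and balanced, and its cuts are $t/200$-marked by (★★). The events at its four cuts are independent, and they leave a set $F$ unused. We sum over the bad cut with Proposition 9 and over the other three as before. This gives

$$C(w/t)e^{-cH}\cdot t^2\eta\cdot(C/t)^3\cdot\kappa\le C\varepsilon\lambda^2e^{-cH}.$$

*Case 3.* Every cut of $\tau$ and $\tau'$ has cells of size at least $cu$ on both sides in some state, by smoothness or by goodness. All these states are reached by moves under one setting of the switches, so their cells are nested or disjoint. It follows that distinct cuts among them are at least $cu$ apart. By (★★) they carry marks of radius $cu/3$, and these marks are independent. We show that summing over $\tau'$ multiplies (6) by at most $\lambda^Ce^{-H}$.

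First let $\tau'$ have span $m\le C_2t$, where $C_2$ is a large constant. Being close, it has defect at most $C\sigma$, by Proposition 4 applied to constant gaps. So each of its cuts is determined up to $C\sigma$ by the other three. At least one of them does not belong to $\tau$. Summing over the new cuts gives a factor of at most $CH^4\sigma/t$.

Now let $m>C_2t$, with $m$ in a fixed dyadic range. For cuts of $\tau'$ within $30t$ of $z_1$ we keep the small marks. The sum over such a cut, including coincidences with $\tau$, is at most $CH$. A cut $z$ at distance $d>30t$ satisfies $M(z,cd)$, by Proposition 8 and smoothness. For small $c$ these events use disjoint sets of gaps, which avoid the span of $\tau$ and the small marks. The sum over such a cut is at most $C\lambda^3(m/t)^{1/20}$.

One outer cut of $\tau'$ has $d\ge m/2$. Given the other three cuts, closeness leaves it $C(\sigma+m^{2/3})$ positions. The resulting factor is at most

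$$\lambda^C(m/t)^{1/5}\,\frac{\sigma+m^{2/3}}m.$$

Its sum over dyadic $m$ is at most $\lambda^C(\sigma/t+t^{-1/3})$. In both ranges of $m$ a set $F$ remains unused, so the factor $\kappa$ in (6) is retained. □

For a proper tie $\tau$ and $s\in\{\text{on},\text{off}\}$, look at the preference of $K$ in $\tau$ under the switch value $s$. Put $\mathcal D^s_\tau=\mathcal D^+(g,z_1)$ if $K$ prefers its right end, and $\mathcal D^s_\tau=\mathcal D^-(g,z_1)$ otherwise.

**Proposition 11 (A shift imitates a switch)** *Let $\tau$ be relevant and not fail. Then it is proper, and it is the only relevant tie with middle cell $K$. For every $g'\in\mathcal D_\tau^s$,*

$$|G(g,\ K\text{ set to }s)-G(g')|\le CLt/w.$$

*In $G(g')$ the switch of $K$ is arbitrary and the other switches are unchanged.*

*Proof.* By smoothness, all relevant ties with middle cell $K$ are regular and balanced, and hence close. This gives the first two claims.

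The states $S(g)$ and $S(g')$ are reached by merging cells of size below $t$, which are off. By (★) we may start from these states. We claim that in any state reached within $I$ from $S(g)$, each quadruple $\tau'$ of consecutive cuts in $I$ yields the same preference as $\psi(\tau')$ does for $g'$.

If the span of $\tau'$ avoids $(a_-,a_+)$, then the gaps, the cuts and the switch are all identical. Otherwise $\tau'$ meets $W$ and has span $m\ge c_0u$, so it is regular and balanced. Note also that sums of $g$ and $g'$ over any interval differ by at most $2\chi(t)$.

Suppose that $\tau'=\tau$. Its defect is at most $\eta$, and $\psi$ moves only $z_1$, by more than $2\eta$. For large $C_0$, the estimate in Part 1 of Proposition 4 shows that the middle cell of $\psi(\tau)$ prefers the side of its smaller neighbor, under either rule. This is the required side, by the choice of $\mathcal D^s_\tau$.

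Suppose that $\tau'\ne\tau$. Then $\tau'$ is not close. The weighted costs of $\tau'$ for $g$, and of $\psi(\tau')$ for $g'$, are within $C(\sigma+\chi(m))$ of the mean costs of $\tau'$. So for large $C_1$ they are ordered in the same way, with a margin of at least $\sigma$. If the middle size is at least $4t$, both middle cells are on. Otherwise a switch matters only for margins below $C\gamma t^2<\sigma$. This proves the claim.

Thus all later cells correspond under $\psi$. Cells formed on the way to $S(g)$ or $S(g')$ have size below $t$, so $\varphi\le CLt/w$ on them. □

*Proof of Proposition 7.* For proper $\tau$, let $Y_\tau^s$ be the average of $G(g')$ over $g'\in\mathcal D_\tau^s$, under the conditional law of the gaps in $B$. Put $Y^s_\tau=0$ for other $\tau$. If $K$ has no relevant tie, then its term in (4) and all its $Y^s_\tau$ vanish. So by Propositions 10 and 11, the right side of (4) differs from $\sum_\tau\mathbb E[Y_\tau^{\rm on}-Y_\tau^{\rm off}]$ by at most

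$$\varepsilon\lambda^C\big(e^{-cH}+Lt/w\big).\tag{7}$$

By Fubini's theorem, $\mathbb EY^s_\tau=\mathbb E[Gf^s_\tau]$. Here $f_\tau^s$ is the density of the resampled sequence $g'$ on the event that $\tau$ is proper for $g$. It depends only on the gaps within $20t$ of $z_1$, and not on the switches. It satisfies

$$\mathbb Ef_\tau^s=\Pr(\tau\text{ proper}),\qquad0\le f_\tau^s\le\pi^{-1}\Pr(\tau\text{ proper}\mid\text{gaps outside }B).$$

Let $f_Q$ be the sum of $f_\tau^{\rm on}-f_\tau^{\rm off}$ over all $\tau$ with $z_1\in Q$. Then $\mathbb Ef_Q=0$, and $\sum_Q\mathbb E|f_Q|\le2\varepsilon\lambda^C$ by Proposition 10.

The gaps outside $B$ determine whether $z_0,z_2,z_3$ are good, which leaves at most $(CH)^3$ choices for them. For each choice there are $C\eta$ positions of $z_1$, and each of these is good with conditional probability at most $C/u$. Therefore

$$|f_Q|\le CH^3\pi^{-1}\eta/u\le Ce^{-\lambda/5}.$$

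Each $f_Q$ is independent of all but boundedly many of the others. Since $0\le G\le1$,

$$\Big|\mathbb E\Big[G\sum_Qf_Q\Big]\Big|^2\le\operatorname{Var}\sum_Qf_Q\le C\sum_Q\mathbb Ef_Q^2\le\varepsilon\lambda^Ce^{-\lambda/5}.\tag{8}$$

Now integrate over $q$ and sum over the stages. The square roots of (8) sum to at most $C\sqrt\varepsilon$. The first terms of (7) sum to at most $C\varepsilon$. As $\lambda\le\log(w/(\varepsilon t))$, the second terms sum to at most $CL\varepsilon\log^C(1/\varepsilon)\le CL\sqrt\varepsilon$. □

**Step 7: Proofs of the theorems.**

*From samples to independent gaps.* Let $p$ be positive and Lipschitz near $x$. Constants may now depend on $p$, $x$ and $k$. Put $w=c\varepsilon n$, and choose $x_0<x<x_1$ with $P([x_0,x])=w/n$ and $P([x_0,x_1])=4w/n$.

The total variation distance between $\mathrm{Bin}(n,a)$ and $\mathrm{Poisson}(na)$ is at most $a$ (Barbour and Hall, 1984). So at a cost of $C\varepsilon$ we may replace the sample on $[x_0,x_1]$ by a Poisson process of intensity $np$. Continue this intensity as a constant beyond $x_1$. The points are then $\Psi(T_l)$, where $T_1<T_2<\dots$ is a standard Poisson process and $\Psi$ is the inverse of $y\mapsto n\int_{x_0}^yp$. The function $\log\Psi'$ is $C/n$-Lipschitz and has bounded oscillation.

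Given $T_l$, the Kullback–Leibler divergence of the next gap from an exponential law of mean $\Psi'(l)$ is the conditional expectation of

$$\int_{T_l}^{T_{l+1}}\big(e^{\xi(v)}-1-\xi(v)\big)\,dv,\qquad\xi(v)=\log\frac{\Psi'(v)}{\Psi'(l)}.$$

Its mean is at most $C(l+1)/n^2$. By the chain rule and Pinsker's inequality, the gaps between the first $2w+2$ points are within total variation $C\varepsilon$ of independent exponential gaps. With probability $1-o(1)$ these points lie in $[x_0,x_1]$. After rescaling and indexing the gaps by $I$, we obtain the model of Step 3, provided that $c$ is small. By the law of large numbers, the sample point with index $z$ lies at

$$x+\frac z{np(x)}+O\big((z/n)^2\big)+o_P(1),\tag{9}$$

uniformly in $z\in I$.

*Proof of Theorem 1.* For small $\beta$, let $A(\beta)$ be the event that some cell formed within $I$ contains $[-\beta w,\beta w]$ and lies in $[-2\sqrt\beta w,2\sqrt\beta w]$. Choose $\varphi$ with $L=C/\beta$ which vanishes on all other cells, and which equals $1$ on cells containing $[-2\beta w,2\beta w]$ and lying in $[-\sqrt\beta w,\sqrt\beta w]$.

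Put $v=c\sqrt\beta w$. By (1), (2) and Proposition 6, the following hold with probability at least $1-C\sqrt\beta-o(1)$: the outer quarters of $I$ are $v$-sealed, $I$ is $\sqrt w$-regular, and $Z_v$ misses $[-2\beta w,2\beta w]$. The cell of $S_v(I)$ around $0$ was formed at cost at most $v$, so it has size at most $Cv$. Hence $G=1$ for the unweighted costs. By Proposition 7, for the weighted costs,

$$\Pr A(\beta)\ge1-C\sqrt\beta-C\sqrt\varepsilon/\beta-o(1).\tag{10}$$

Take $\varepsilon=\beta^3$ and $\beta'=2\cdot5^k\sqrt\beta$. With probability at least $1-C\beta^{1/4}-o(1)$, both $A(\beta)$ and $A(\beta')$ hold and $I$ is $\sqrt w$-regular. The two cells are nested, and their sizes differ by a factor of at least $5^k$. By Proposition 4, each merge between them multiplies the size by at most $5$.

So the algorithm makes at least $k$ further merges after forming the inner cell. This cell therefore lies within one cluster of $\mathcal C_{n,k}$. By (9) it extends beyond $x\pm c\beta^4$ with probability $1-o(1)$. Setting $\delta=c\beta^4$ proves the theorem for small $\delta$, which suffices. □

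*Proof of Theorem 2.* Up to null sets, a limit of partitions into $k$ intervals is a partition into intervals. If it is nontrivial, it has a boundary $x\in\mathcal X$. Convergence in probability along a subsequence would then put a boundary of $\mathcal C_{n,k}$ within any distance $\delta$ of $x$, with probability tending to $1$. This contradicts Theorem 1.

By the Hewitt–Savage law, convergence of $(\mathcal C_{n,k})_n$ has probability $0$ or $1$. In the second case the limit is almost surely constant, and hence trivial.

Under the additional assumptions it remains to exclude trivial limits. By the exponential representation of order statistics, the gaps of the whole sample are $h_zg_z/n$ with random $h_z$. Fix a small $\beta<1/k$. With probability $1-o(1)$, the $h_z$ lie in $[c,C]$, they vary by a factor of at most $e^{\theta_0}$ over any $3\beta n$ consecutive indices, and $[0,n]$ is $\sqrt n$-regular.

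Stop the algorithm just before it first forms a cluster of at least $\beta n$ points. This state is almost greedy and has more than $k$ cells. By Proposition 4 the next merge costs at least $c\beta n$. So all remaining cuts cost at least $c\beta n$, and all cells have size at least $c'\beta n$. By the Glivenko–Cantelli theorem, the classes of $\mathcal C_{n,k}$ then have measures bounded away from $0$ with probability $1-o(1)$. □

*Proof of Theorem 3.* Fix $\beta$, and take $w=C\delta n/\beta$ for both densities, so that $\varepsilon=O(\delta/\beta)$. If $C$ is large, then with probability $1-o(1)$ the clusters which contribute to $G_{n,\delta}$ have their indices in $[-\beta w,\beta w]$. On $A(\beta)$ they are all formed within $I$, apart from singletons, which contribute $0$.

By (9), $G_{n,\delta}$ then differs by $O(\delta)+o_P(1)$ from the variable $G$ of Step 3 for the test function

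$$(i,j)\mapsto\varphi\Big(\frac i{\delta np(x)},\frac j{\delta np(x)}\Big).$$

This function is the same for both densities and has $L=O(1/\beta)$. By Proposition 7 and (10), both expectations are asymptotically within $C\sqrt\beta+C\sqrt\varepsilon/\beta$ of the same unweighted expectation. Let $\delta\to0$ and then $\beta\to0$. □

## 5 Conclusions

On the line, complete linkage, average linkage and Ward's method have no nontrivial limit partition for any positive, locally Lipschitz density. A deep valley may confine a boundary to a small region, but more data do not shrink this region to a point. By the standard which recommends normalized spectral clustering, these three algorithms fail already on the simplest smooth data.

Our proof is restricted to one dimension, since it uses the order of the line throughout. We have not optimized the exponent in Theorem 1, and we do not know whether the random partitions converge in distribution. This question and the case of higher dimensions remain open.
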